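# Rare Line Searches Can Replace Momentum: Gradient Descent at the Conjugate Gradient Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-tuning optimizers usually take the learning rate from a line search and rely on momentum for acceleration. To save time, Hao, Jiang, Yu and Chiang run the line search only with a small probability. We prove that skipping line searches is itself a source of acceleration. Consider gradient descent without momentum that starts from a random learning rate, searches exactly at random times, and keeps the latest result in between. On every strongly convex quadratic and from every starting point, its gradient after $T$ steps is, with high probability, within a factor $e^{o(T)}$ of that of the best robust schedule of learning rates and momenta chosen in hindsight. The bound is uniform in the dimension. In particular, the method attains the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and the smaller conjugate gradient factor of any spectrum with gaps, without spectral information. A number of searches independent of the dimension and of $T$ brings it arbitrarily close to these factors. We also treat capped learning rates, inexact searches and non-quadratic losses.

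## 1 Introduction

We study the problem

$$\min_{\theta\in\mathbb R^n} f(\theta)=f^*+\tfrac12(\theta-\theta^*)^TA(\theta-\theta^*),\tag{1}$$

where $A$ is symmetric and positive semidefinite. The classical rules for learning rate and momentum are derived on this model, which also describes a smooth loss near a nondegenerate minimum. With $g_t=\nabla f(\theta_t)$, a typical solver takes the steps

$$\theta_{t+1}=\theta_t+\alpha_td_t,\qquad d_t=-g_t+\beta_td_{t-1}.$$

Steepest descent (SD) sets $\beta_t=0$ and finds $\alpha_t$ by exact line search. Its worst-case convergence factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$. Conjugate Gradient (CG) also adapts $\beta_t$. It achieves $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and it is faster still when the spectrum has gaps or the starting point is favorable.

Hao et al. [13] seek this adaptivity for neural network training. Their CGQ method combines a quadratic line search with bounded Polak–Ribière momentum. Its cheaper variant sCGQ searches only with probability $p$, and otherwise uses an average of earlier results. They observe that raising $p$ beyond a small value brings no further gain. Their convergence theorem covers neither the momentum nor the skipped searches, and it gives no acceleration.

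In this paper, we show that the skipped searches already deliver the rate that the momentum was meant to provide. A long run at one learning rate turns the gradient into an approximate eigenvector. The next search measures its eigenvalue, and the next run suppresses that component. We prove that this picture is correct in every dimension, and that the resulting greedy schedule is nearly as good as one planned with full knowledge of the problem.

The contributions are the following:

- Gradient descent with rare exact line searches matches, instance by instance, the best robust tuning of learning rate and momentum (Theorem 1).
- It approaches the optimal convergence factor of every spectral set (Corollary 1). With restarts, it does so on twice continuously differentiable strongly convex losses (Corollary 2).
- With a cap on the learning rate, it beats the worst-case bound of SD by any prescribed factor on convex quadratics, also at moderate accuracy (Theorem 2).
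- When the searches carry a vanishing random error, the comparison holds with an explicit polynomial bound (Theorem 3).

## 2 Related Work

Line searches have been used to remove learning rate tuning from stochastic training, through the Armijo rule [21] and through parabolic models [13,16]. In these works, acceleration is left to a momentum term.

On quadratics, learning rates alone can accelerate if they are designed from spectral information. Young [23] uses Chebyshev nodes. Reichel [19] and Calvetti and Reichel [4] use Leja points of a known or estimated spectral set. Inverse step sizes with the arcsine distribution are studied in [2,14,17]. The method of [24] estimates the spectral interval with logarithmically many inner products and attains its Chebyshev factor. Goujaud et al. [9] obtain smaller factors by tuning step sizes and momentum to a known spectral gap. The method studied here has no spectral model and no designed distribution of steps.

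Reusing old line-search results is also a classical idea. It underlies the Barzilai–Borwein method [3], gradient methods with retards [8], and their cyclic versions [5,6]. These are often much faster than SD in experiments, as is the randomly relaxed search of [18]. Their worst-case theory does not show this advantage. The sharp factor for Barzilai–Borwein equals that of SD [22], and cyclic SD has orbits with that factor for every cycle length [15].

The closest positive results concern cyclic SD with cycle length $m$. Dai and Fletcher [5] analyze a simplified model in which one eigencomponent dominates the gradient, and our intuition comes from that model. Gu [12] proves doubly exponential convergence of the actual method from almost every start, provided $A$ has fewer than $2m$ distinct eigenvalues. Our result differs in three ways: 1) the number of eigenvalues is unrestricted, and no constant depends on it; 2) the cycle lengths are random, and the guarantee is uniform over all starting points; 3) the rate is compared with the best schedule for the given instance. We are not aware of an earlier result of this kind for a method that only reuses line-search steps.

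## 3 The Lazy Line-Search Method

### 3.1 Overview

Let $\texttt{Search}(\theta)$ be the minimizer of $\alpha\mapsto f(\theta-\alpha\nabla f(\theta))$. On (1), the two-point interpolation of [13] computes it exactly. It equals $1/R(g)$, where $g=\nabla f(\theta)$ and $R(g)=g^TAg/g^Tg$.

**Algorithm 1.** Lazy Line Search, with inputs $f,\theta_0,T,p,\alpha_{\max}$

1. Draw $\xi$ uniformly from $[2/3,1]$.
2. Set $\alpha\leftarrow\xi\cdot\min\{\texttt{Search}(\theta_0),\alpha_{\max}\}$.
3. For $t=0,\dots,T-1$:
   - set $\theta_{t+1}\leftarrow\theta_t-\alpha\nabla f(\theta_t)$;
   - independently with probability $p$, set $\alpha\leftarrow\min\{\texttt{Search}(\theta_{t+1}),\alpha_{\max}\}$.

This is full-batch sCGQ with no momentum, an averaging window of length one, and a random first learning rate. Unless stated otherwise, $\alpha_{\max}=\infty$. If a gradient vanishes, the iterate stays fixed.

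Rescaling $f$, and the cap accordingly, does not change the iterates. We therefore assume that the eigenvalues $\lambda_i$ of $A$ lie in $[0,1]$. We write $g_{t,i}$ for the coordinates of $g_t$ in an orthonormal eigenbasis. The norm of the part of $g$ with eigenvalues in a set $I$ is denoted by $\|g\|_I$.

The search times $0=t_0<t_1<\cdots$ divide a run into *epochs*. Their lengths $m_j=t_{j+1}-t_j$ are independent geometric variables with mean $1/p$. If $1/\rho_j$ is the learning rate in epoch $j$, then

$$g_{t_{j+1}}=(\mathrm{Id}-A/\rho_j)^{m_j}g_{t_j}.\tag{2}$$

### 3.2 Matching the Best Tuned Schedule

**The benchmark.** Let $\mathcal P_t$ be the set of polynomials $Q$ of degree at most $t$ with $Q(0)=1$. Every schedule of learning rates and momenta produces a gradient $Q(A)g_0$ with $Q\in\mathcal P_t$. Define

$$B_t(\delta)=\inf_{Q\in\mathcal P_t}\Big(\sum_i g_{0,i}^2\max_{|x-\lambda_i|\le\delta}|Q(x)|^2\Big)^{1/2},$$

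where $x$ is real. The value $B_t(0)$ is the least gradient norm that a method moving in the span of its gradients can reach in $t$ steps. The minimum-residual form of CG attains it.

For $\delta>0$, the competing schedule still knows $A$ and $\theta_0$, but it must tolerate a shift of $\delta$ in each eigenvalue. Replacing eigenvalues by short intervals follows Greenbaum's model of CG in finite precision [11]. Section 4 shows that some such tolerance is necessary.

**Convergence analysis.** All proofs are in the appendix. For $w>0$, let $I_j=[\rho_j-w,\rho_j+w]$. We call epoch $j$ *aligned* if $\|g_{t_j}\|_{I_j}\ge\frac12\|g_{t_j}\|$. An aligned epoch places the next root of the residual polynomial where the gradient is currently large, as in the construction of weighted Leja points [20].

The first lemma is deterministic. It says that this greedy rule is nearly optimal.

**Lemma 1.** *Let $0<\delta\le1$ and $0<w\le\delta^2/4$. Consider $t$ gradient steps on (1), divided into epochs of length at most $\bar m$ with $\rho_j\in[\delta,3/2]$. Let $b$ be the number of steps in epochs that are not aligned, and put*

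$$\Delta=\frac{7t\sqrt w}{\delta}+\Big(2b+\frac{4\bar m}{w}\Big)\log\frac1w .$$

*Then $\|g_t\|\le e^{\Delta}B_t(\delta)$. If $b<t$, then for every $Q\in\mathcal P_t$ there is an aligned epoch $k$ with*

$$\|g_t\|\le e^{\Delta}\,\|g_0\|_{I_k}\max_{|x-\rho_k|\le\delta/2}|Q(x)|.\tag{3}$$

It remains to show that epochs are aligned. Write $\ell_\rho(x)=\log|x-\rho|$. By (2), an epoch adds a random multiple of $\ell_\rho$, and a constant, to the logarithms of the gradient components. Alignment can fail when two distant components are tied for the maximum.

A random epoch length breaks such a tie unless the two eigenvalues are symmetric about $\rho$. This exception is the main difficulty, because $\rho$ depends on the past and the spectrum is arbitrary. Part (iii) of the next lemma excludes it for all choices of $\rho$ at once. A function has a *tie* at $x<y$ if its maximum is finite and is attained at both points.

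**Lemma 2.** *Let $V:[0,1]\to[-\infty,\infty)$ be upper semicontinuous.*

*(i) Fix $\rho$. For all but countably many $s>0$, every tie $x<y$ of $V+s\ell_\rho$ satisfies $x+y=2\rho$.*

*(ii) Fix $s>0$. There is at most one $\rho$ for which $V+s\ell_\rho$ has a tie with $x+y=2\rho$.*

*(iii) Fix $c$. Let $Z$ be the set of $(r,s)\in(0,\infty)^2$ such that, for some $\rho\ne c$, the function $V+r\ell_c+s\ell_\rho$ has a tie with $x+y=2\rho$. Then $Z$ has Lebesgue measure zero.*

It follows that rare searches see approximate eigenvectors, uniformly over all problems.

**Lemma 3.** *Fix $\delta\in(0,1]$, $w,D>0$ and an integer $J$. Run Algorithm 1 indefinitely on (1), with $\alpha_{\max}\ge1$ and with either $\lambda_{\min}\ge\delta$ or $\alpha_{\max}\le1/\delta$. Put $R_j=R(g_{t_j})$. As $p\to0$, the probability that*

$$\|g_{t_j}\|<e^{-D/p}\|g_0\|\quad\text{or}\quad\|g_{t_j}\|_{[R_j-w,R_j+w]}\ge\tfrac12\|g_{t_j}\|\tag{4}$$

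*holds for every $1\le j\le J$ tends to one, uniformly in $n$, $A$, $\alpha_{\max}$ and $g_0\neq 0$.*

These lemmas give the main result. The notation $\tilde O$ hides logarithmic factors.

**Theorem 1.** *Let $\kappa\ge1$, $0<\delta\le1/\kappa$ and $0<\varepsilon<1$. There is $N_0=\tilde O(\varepsilon^{-3}\delta^{-2})$ such that the following holds for every $N\ge N_0$ and every $T\ge T_0(N,\delta,\varepsilon)$. For every dimension $n$, every $A$ with spectrum in $[1/\kappa,1]$ and every $\theta_0$, Algorithm 1 with $p=N/T$ satisfies*

$$\|g_t\|\le e^{\varepsilon T}B_t(\delta)\qquad\text{for all }t\le T\tag{5}$$

*with probability at least $1-\varepsilon$.*

The expected number of line searches is $N+1$, however large $n$ and $T$ are. Letting $N$ grow slowly with $T$ turns the factor into $e^{o(T)}$.

For a nonempty compact set $E\subset(0,1]$, define

$$\gamma(E)=\inf_{t\ge1}\Big(\min_{Q\in\mathcal P_t}\max_E|Q|\Big)^{1/t}.$$

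This is the worst-case asymptotic factor of CG on spectra contained in $E$. No method moving in the span of its gradients has a smaller one, because for each $t$ the minimax value is attained by some instance [10]. For $E=[1/\kappa,1]$, it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Corollary 1.** *For every such $E$ and every $\varepsilon\in(0,1)$, there are $N$ and $T_0$ with the following property. For all $T\ge T_0$, all $A$ with spectrum in $E$ and all $\theta_0$, Algorithm 1 with $p=N/T$ satisfies*

$$\|g_T\|\le(\gamma(E)+\varepsilon)^T\|g_0\|$$

*with probability at least $1-\varepsilon$.*

**Non-quadratic losses.** For a general loss, run Algorithm 1 in rounds of $T$ steps. Start each round, with fresh randomness, at the iterate of least loss in the previous round. Let $\theta^{(k)}$ be the starting point of round $k$.

**Corollary 2.** *For every $E$ and $\varepsilon$ as above, there are $p$ and $T$ with the following property. Let $f\in C^2(\mathbb R^n)$ be strongly convex with Lipschitz gradient, and let its Hessian at the minimizer $\theta^*$ have spectrum in $E$. Then, from every starting point, almost surely,*

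$$\limsup_{k\to\infty}\|\theta^{(k)}-\theta^*\|^{1/(kT)}\le\gamma(E)+\varepsilon .$$

### 3.3 Bounding the Learning Rate

Theorem 1 concerns horizons that are long relative to $\kappa$. With the cap $\alpha_{\max}$ of CGQ, we obtain a statement that involves no condition number.

**Theorem 2.** *Let $K\ge2$ and $0<\varepsilon<1$. There are $N$ and $T_0$, depending only on $K$ and $\varepsilon$, with the following property. For all $T\ge T_0$, all $A$ with spectrum in $[0,1]$ and all $\theta_0$, Algorithm 1 with $\alpha_{\max}=K$ and $p=N/T$ satisfies*

$$\min_{t\le T}\|g_t\|\le2\|e^{-SA}g_0\|+e^{-T/(4\sqrt K)}\|g_0\|,\qquad S=\frac{T\sqrt K}{208\log K},$$

*with probability at least $1-\varepsilon$.*

The vector $e^{-SA}g_0$ is the gradient after time $S$ of gradient flow. A stable constant learning rate covers a time of at most $2T$. The lazy method thus gains a factor of order $\sqrt K/\log K$.

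In particular, fix any $s>1$ and take $K$ large. For large $T$, the best gradient norm is at most $\|\theta_0-\theta^*\|/(sT)$. For large $\kappa$ and spectrum in $[1/\kappa,1]$, the gradient norm is halved within $\kappa/s$ steps. Both statements hold with probability at least $1-\varepsilon$.

### 3.4 Explicit Bounds for Inexact Searches

The proof of Lemma 3 uses compactness and gives no value for $T_0$. A small random error in the search makes the analysis quantitative. Suppose that each search, including the first, sets $\alpha=\xi_j/R(g_{t_j})$, where the $\xi_j$ are independent and uniform on $[1-\eta,1]$.

**Theorem 3.** *Let $A$ have spectrum in $[1/\kappa,1]$, and let $g_0\ne0$, $0<\delta\le1/\kappa$ and $0<p\le\eta\le\delta^2/12$. There is an absolute constant $C$ such that, for every $T\ge1$,*

$$\mathbb E\max_{t\le T}\log^+\frac{\|g_t\|}{B_t(\delta)}\le C\Big(\frac{T\sqrt\eta}{\delta}+\frac{T\kappa p\log^2(1/p)}{\eta^3}+\frac{\log(1/p)\log(2T)}{\eta p}\Big).$$

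*For $T\ge12^5\delta^{-10}$, the choice $p=T^{-7/10}$, $\eta=T^{-1/5}$ makes the right side $O(\delta^{-1}T^{9/10}\log^2T)$.*

By Markov's inequality, (5) then holds with probability $1-\varepsilon$ as soon as $T$ exceeds a polynomial in $1/\delta$ and $1/\varepsilon$.

## 4 Ablation

Three examples show that the ingredients of Theorem 1 are needed. The first two use $A=\operatorname{diag}(1/\kappa,1)$, $g_0=(1,1)^T$ and $\kappa\ge40$.

**First learning rate.** If $\xi=1$, every search returns $2\kappa/(\kappa+1)$, whenever it is made. The gradient norm then contracts by exactly $(\kappa-1)/(\kappa+1)$ per step. This is the classical zigzag orbit [1,15].

**Line search probability.** Keep $\xi$ random and set $p=1$. The first learning rate lies in $[7/6,2]$. Hence the normalized squared components $q,1-q$ of $g_1$ satisfy $q(1-q)\ge1/39$. Each later step makes the gradient orthogonal to its predecessor, so it swaps $q$ and $1-q$. It multiplies $f-f^*$ by

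$$1-\frac{\|g\|^4}{(g^TAg)(g^TA^{-1}g)}\ge1-\frac1{q(1-q)\kappa}\ge1-\frac{39}\kappa .$$

Searching at every step therefore destroys the acceleration.

**Tolerance $\delta$.** Suppose $g_0$ has nonzero components for $T$ distinct eigenvalues. Then $B_T(0)=0$, whereas $g_T\ne0$ unless $T$ distinct learning rates have been used. Thus (5) fails for $\delta=0$.

## 5 Conclusion

We have shown that occasional line searches, with the learning rate held fixed in between, give gradient descent the convergence factor of CG and its adaptivity to the spectrum. No momentum and no eigenvalue estimates are required.

The results assume full gradients and exact arithmetic, and intermediate gradients can be very large. They do not cover mini-batch noise or averaging over several past searches. For exact searches, an effective bound on $T_0$ remains open. So does the full $\sqrt\kappa$ speed-up at moderate accuracy.

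## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11 (1959)
2. Altschuler, J.M., Parrilo, P.A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. 8 (1988)
4. Calvetti, D., Reichel, L.: Adaptive Richardson iteration based on Leja points. J. Comput. Appl. Math. 71 (1996)
5. Dai, Y.H., Fletcher, R.: On the asymptotic behaviour of some new gradient methods. Math. Program. 103 (2005)
6. Dai, Y.H., Hager, W.W., Schittkowski, K., Zhang, H.: The cyclic Barzilai–Borwein method for unconstrained optimization. IMA J. Numer. Anal. 26 (2006)
7. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications. Springer (1998)
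8. Friedlander, A., Martínez, J.M., Molina, B., Raydan, M.: Gradient method with retards and generalizations. SIAM J. Numer. Anal. 36 (1999)
9. Goujaud, B., Scieur, D., Dieuleveut, A., Taylor, A., Pedregosa, F.: Super-acceleration with cyclical step-sizes. arXiv:2106.09687 (2021)
10. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. 33 (1979)
11. Greenbaum, A.: Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. Linear Algebra Appl. 113 (1989)
12. Gu, R.: Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800 (2026)
13. Hao, Z., Jiang, Y., Yu, H., Chiang, H.D.: Adaptive learning rate and momentum for training deep neural networks. arXiv:2106.11548 (2021)
14. Kalousek, Z.: Steepest descent method with random step lengths. Found. Comput. Math. 17 (2017)
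15. Li, Y., Wang, Q.: Counterexamples to R-superlinear convergence of cyclic steepest descent. arXiv:2610.00939 (2026)
16. Mutschler, M., Zell, A.: Parabolic approximation line search for DNNs. NeurIPS (2020)
17. Pronzato, L., Zhigljavsky, A.: Gradient algorithms for quadratic optimization with fast convergence rates. Comput. Optim. Appl. 50 (2011)
18. Raydan, M., Svaiter, B.F.: Relaxed steepest descent and Cauchy–Barzilai–Borwein method. Comput. Optim. Appl. 21 (2002)
19. Reichel, L.: The application of Leja points to Richardson iteration and polynomial preconditioning. Linear Algebra Appl. 154–156 (1991)
20. Saff, E.B., Totik, V.: Logarithmic Potentials with External Fields. Springer (1997)
21. Vaswani, S., et al.: Painless stochastic gradient: interpolation, line-search, and convergence rates. NeurIPS (2019)
22. Yang, S., Yuan, Y.X.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
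23. Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. 32 (1953)
24. Zhigljavsky, A., Pronzato, L., Bukina, E.: An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. Optim. Lett. 7 (2013)

## A Proof of Lemma 1

We use Bernstein's growth inequality. If $\deg Q\le t$, $x\in\mathbb R$, $r>0$ and $\zeta\in\mathbb C$, then

$$|Q(x+r\zeta)|\le\big|\zeta+\sqrt{\zeta^2-1}\big|^t\max_{[x-r,x+r]}|Q|,$$

where the square root is chosen to make the modulus at least one. Taking first $\zeta=iy/r$ with $y\ge 0$, and then $x=\lambda_i$, $r=\delta$, $\zeta=-\lambda_i/\delta$, gives

$$|Q(x+iy)|\le e^{ty/r}\max_{[x-r,x+r]}|Q|,\qquad B_t(\delta)\ge(\delta/2)^t\|g_0\|.\tag{6}$$

A step in epoch $j$ multiplies the gradient norm by at most $2/\rho_j\le2/\delta$. If $b=t$, then $\|g_t\|\le(4/\delta^2)^tB_t(\delta)\le w^{-t}B_t(\delta)$, which suffices.

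Now assume $b<t$ and $g_t\ne0$. It is enough to prove (3), because $[\rho_k-\delta/2,\rho_k+\delta/2]\subset[\lambda-\delta,\lambda+\delta]$ for every $\lambda\in I_k$. Number the epochs $0,\dots,J-1$, and set $t_J=t$ and $M_j=\log\|g_{t_j}\|$.

**Step 1: a bound at every aligned root.** For real $z$, define

$$\psi_j(z)=\begin{cases}\log\big((|z-\rho_j|+2w)/\rho_j\big)&\text{if $j$ is aligned},\\ \log(2/\rho_j)&\text{otherwise},\end{cases}$$

$$F_{i,j}(z)=\sum_{i\le l<j}m_l\psi_l(z)-(M_j-M_i).$$

If $\lambda\in[0,1]$ and $|\lambda-z|\le2w$, then $\log|1-\lambda/\rho_l|\le\psi_l(z)$. So for aligned $j$, $i\le j$ and $|z-\rho_j|\le w$, (2) gives

$$M_j\le\log2+\log\|g_{t_i}\|_{I_j}+\sum_{i\le l<j}m_l\psi_l(z).\tag{7}$$

In particular, $F_{i,j}(z)\ge-\log2$ for such $i,j,z$. Also $M_{j+1}-M_j\le m_j\log(2/\rho_j)$. Hence, on all of $\mathbb R$, we have $F_{j,j+1}\ge-\bar m\log(1/w)$ if $j$ is aligned, and $F_{j,j+1}\ge0$ otherwise.

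Partition $(0,3/2]$ into at most $2/w$ cells of length at most $w$. Let $c_i$ be the number of cells that contain some $\rho_j$ with $j\ge i$ aligned. We claim that

$$F_{i,J}(z)\ge-c_i\big(\log2+\bar m\log(1/w)\big)\qquad\text{for all }z\in\mathbb R.\tag{8}$$

We use induction on $c_i$. The case $c_i=0$ follows from $F_{j,j+1}\ge0$.

Let $c_i>0$, and consider the points $\rho_k$ with $k\ge i$ aligned. The function $F_{i,J}$ is concave between consecutive ones, decreasing to their left and increasing to their right. Its minimum is therefore attained at one of them, say $z$. Let $j$ be the *last* aligned epoch with $\rho_j$ in the cell of $z$. Then $j\ge i$, $c_{j+1}\le c_i-1$, and

$$F_{i,J}(z)=F_{i,j}(z)+F_{j,j+1}(z)+F_{j+1,J}(z).$$

The two bounds above and the induction hypothesis prove (8).

For aligned $k$, apply (8) with $i=k$ and (7) with $i=0$, $j=k$, both at $z=\rho_k$. Since $w\le1/4$, we obtain

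$$M_J\le\log\|g_0\|_{I_k}+\sum_{l<J}m_l\psi_l(\rho_k)+\frac{4\bar m}w\log\frac1w.\tag{9}$$

**Step 2: choosing the root.** This step is a smoothed form of the domination principle of potential theory [20]. Write $Q(z)=\prod(1-a_iz)$. Replacing each $a_i$ by its real part does not increase $|Q|$ on $\mathbb R$, so we may assume that $Q$ has only real roots. Let

$$P(z)=\prod_{l\text{ aligned}}(1-z/\rho_l)^{m_l},\qquad h=\sqrt w.$$

For a polynomial $S$ with real roots and for $\operatorname{Im}z\ge0$, put

$$\tilde S(z)=\int_0^\infty\log|S(z+ihs)|\,e^{-s}ds.$$

This function is continuous on the closed upper half-plane and harmonic inside. At infinity it equals $(\deg S)\log|z|+O(1)$. On $\mathbb R$, it is a constant plus one translate of $\Lambda(x)=\int_0^\infty\log|x+ihs|e^{-s}ds$ for each root.

Fix $0<\vartheta<1-b/t$. Then $u=\tilde P-\vartheta\tilde Q$ tends to $+\infty$ at infinity, so it attains its minimum at a real point $x$. We show that $P(x)=0$.

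Suppose first that $Q(x)=0$ and $P(x)\ne0$. Restricting the integral to $s\le|r|/h$ gives

$$\Lambda(r)-\Lambda(0)\ge\tfrac12(\log2)(1-e^{-|r|/h}).$$

The terms of $u$ from other roots are smooth near $x$. Thus $u(x+r)+u(x-r)<2u(x)$ for small $r>0$, a contradiction.

Suppose next that $P(x)Q(x)\ne0$. Then $v=\log|P|-\vartheta\log|Q|$ is harmonic in a vertical strip around $x$, and $u$ extends harmonically to that strip. Write $y=\operatorname{Im}z$. Integration by parts gives $u-hu_y=v$. Since $v$ is even in $y$, differentiation at $y=0$ gives

$$u_y=hu_{yy}=-hu_{xx}.$$

At the minimum $u_{xx}\ge0$, so $u_y\le0$. But Hopf's lemma gives $u_y>0$ at a boundary minimum of a nonconstant harmonic function. This is again a contradiction.

Hence $u(\rho_k)\le u(0)$ for some aligned $k$. We have $\tilde Q(0)\ge0$. We also have $\tilde P(0)\le th/\delta$, because $\log|1+iy|\le|y|$. Let $\vartheta\uparrow1-b/t$. Since there are finitely many epochs, some aligned $k$ satisfies

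$$\tilde P(\rho_k)\le(1-b/t)\,\tilde Q(\rho_k)+th/\delta.\tag{10}$$

**Step 3: removing the smoothing.** Since $\int_0^\infty e^{-s}\log s\,ds>-\log2$, we have $\Lambda(x)\ge\log\max\{|x|,h/2\}$. Therefore $\log(|x|+2w)\le\Lambda(x)+4h$, and

$$\sum_{l<J}m_l\psi_l(\rho_k)\le\tilde P(\rho_k)+4ht+b\log(2/\delta).$$

For real $a$, we have $|1-az|\ge\operatorname{Im}z/|z|$. By Jensen's inequality, $\Lambda(\rho_k)\le\log(3/2+h)\le\log2$. These two facts give the lower bound below, and (6) gives the upper bound:

$$-t\log\frac4h\le\tilde Q(\rho_k)\le\log\max_{|x-\rho_k|\le\delta/2}|Q(x)|+\frac{2th}\delta.$$

Insert these estimates into (9) and (10). The terms proportional to $t$ add up to at most $7th/\delta$. The coefficient of $b$ is $\log(8/(\delta h))\le\log(4/w)\le2\log(1/w)$. This proves (3). ∎

## B Proof of Lemma 2

**(i)** The function $s\mapsto\max(V+s\ell_\rho)$ is either identically $-\infty$, or finite and convex on $(0,\infty)$. In the second case, $\ell_\rho(x)$ is a subgradient at $s$ for every maximizer $x$. Outside a countable set the subgradient is unique, so all maximizers have the same distance from $\rho$.

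**(ii)** Suppose $\rho<\rho'$ both have the property. Choose a maximizer $x<\rho$ for $\rho$ and a maximizer $y>\rho'$ for $\rho'$. Then

$$V(x)+s\ell_\rho(x)\ge V(y)+s\ell_\rho(y)>V(y)+s\ell_{\rho'}(y)\ge V(x)+s\ell_{\rho'}(x)>V(x)+s\ell_\rho(x),$$

which is impossible.

**(iii)** Translate so that $c=0$. In a tie of the stated kind, $x$ and $y$ are nonzero. Also $|x|\ne|y|$, because $x+y=2\rho\ne0$. Hence there are closed intervals $X\ni x$ and $Y\ni y$ with rational endpoints such that

- $0\notin X\cup Y$;
- the sets of absolute values of $X$ and of $Y$ are disjoint;
- $(X+Y)/2$ is disjoint from $X\cup Y$.

There are countably many such pairs. We may therefore fix $X$ and $Y$, bound $r$ and $s$ by a fixed integer, and consider only the ties that meet these restrictions.

**Step 1: parametrizing the ties.** For each tie, put

$$u=-\frac rx-\frac s{x-\rho},\qquad v=-\frac ry-\frac s{y-\rho}.$$

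The first two derivatives of $r\ell_0+s\ell_\rho$ are uniformly bounded on $X$. Since $x$ is a maximizer, there is a constant $C$ such that $|u|\le C$ and

$$V(\bar x)\le V(x)+u(\bar x-x)+C(\bar x-x)^2$$

for all $\bar x\in X$ in the domain of $V$. Apply this in both directions to pairs $(x,u)$ and $(\bar x,\bar u)$ from two ties. We get

$$|V(x)-V(\bar x)|\le C'|x-\bar x|,\qquad(u-\bar u)(x-\bar x)\le2C(x-\bar x)^2.$$

As in Minty's parametrization of monotone graphs, set $\sigma=3Cx-u$. Then $(\sigma-\bar\sigma)(x-\bar x)\ge C(x-\bar x)^2$. So $x$, $u$ and $F:=V(x)$ are Lipschitz functions of $\sigma$. Extend them by continuity to the compact closure $\Sigma$ of the set of values of $\sigma$. On $\Sigma$, the value of $x$ still determines that of $F$. In the same way, $y$, $v$ and $G:=V(y)$ are Lipschitz functions of a parameter $\sigma'$ in a compact set $\Sigma'$.

Write $\ell=\log|x|$, $q=1/x$, $\ell'=\log|y|$ and $q'=1/y$. The difference $\ell'-\ell$ is bounded away from zero. The equality of the two maxima and the definition of $v$ give

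$$r=\frac{F-G}{\ell'-\ell},\qquad s=-\tfrac12(v+rq')(y-x).\tag{11}$$

These formulas define a Lipschitz map from $\Sigma\times\Sigma'$ to $\mathbb R^2$. The symmetry of the tie gives $u+v=-r(q+q')$, which rearranges to

$$u\ell'+Fq'+(Fq-u\ell)=v\ell+Gq+(Gq'-v\ell').\tag{12}$$

Let $\Omega\subset\Sigma\times\Sigma'$ be the closed set on which (12) holds. It suffices to show that its image under (11) is null.

At most countably many level sets of $r$ in $\Omega$ have positive area, and each is mapped into a line. Remove them, and call the remainder $\Omega'$. Lipschitz maps of the plane preserve null sets, so it suffices to show that $\Omega'$ is null.

**Step 2: finding a grid.** Suppose that $\Omega'$ has positive area. We use the counting argument of Kővári, Sós and Turán. By two applications of Jensen's inequality, the tuples $(\sigma_1,\dots,\sigma_6,\sigma'_1,\sigma'_2,\sigma'_3)$ with all $18$ pairs $(\sigma_i,\sigma_k')$ in $\Omega'$ form a set of positive measure.

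The level sets of $r$ in $\Omega'$ are null. By Fubini's theorem, we can choose such a tuple with distinct $\sigma_i$, distinct $\sigma'_k$, and

$$r(\sigma_1,\sigma_1')\ne r(\sigma_2,\sigma_2').\tag{13}$$

The six values of $x$ are distinct. Indeed, equal values of $x$ give equal values of $F$, then equal values of $u$ by (12), and hence equal values of $\sigma$. Likewise, the three values of $y$ are distinct.

**Step 3: solving (12) on the grid.** By Rolle's theorem, a nonzero sum $\sum_kp_k(\ell)e^{-k\ell}$ with polynomial coefficients has at most $\sum_k(\deg p_k+1)-1$ real zeros. On $X$ we have $q=\pm e^{-\ell}$ with a fixed sign. So the six functions

$$1,\quad \ell,\quad \ell^2,\quad q,\quad \ell q,\quad q^2$$

are linearly independent on the six values of $x$. Similarly, $1,\ell',q'$ are linearly independent on the three values of $y$.

Regard $u,F,\ell,q$ as vectors in $\mathbb R^6$, with products taken entrywise. For each of the three values of $\sigma'$, the right side of (12) lies in $\mathcal E=\operatorname{span}\{1,\ell,q\}$. By the independence of $\ell',q',1$, each of $u$, $F$ and $Fq-u\ell$ lies in $\mathcal E$. Write

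$$F=c_0+c_1\ell+c_2q,\qquad u=d_0+d_1\ell+d_2q.$$

The condition $Fq-u\ell\in\mathcal E$ forces $c_2=d_1=0$ and $d_2=c_1$. Thus $Fq-u\ell=c_0q-d_0\ell$. Comparing the coefficients of $q$ in (12) now gives $G=c_0+c_1\ell'$. By (11), $r=-c_1$ on the whole grid. This contradicts (13). ∎

## C Proof of Lemma 3

Suppose the lemma is false. Then there is a sequence of instances with $p\to0$ and $\|g_0\|=1$ along which the failure probability stays above a positive constant. Set $\rho_j=1$ once the gradient has vanished. All $\rho_j$ then lie in $[\delta,3/2]$. Put $\tau_j=pm_j$.

**Step 1: passing to a limit.** Along a subsequence, we may assume the following.

- For every open interval $I$ with rational endpoints, $p\log\|g_0\|_I$ converges in $[-\infty,0]$.
- The number $\max\{R(g_0),1/\alpha_{\max}\}$ converges in $[\delta,1]$.
- The vector $(\rho_0,\tau_0,\dots,\rho_{J-1},\tau_{J-1})$ converges in law.

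For each instance, this vector determines $g_{t_1},\dots,g_{t_J}$. By Skorokhod's representation theorem, we may assume that it converges almost surely. We mark its limit with bars.

The $\bar\tau_j$ are independent standard exponential variables, and $\bar\rho_0$ has no atoms. Independence is preserved under weak limits. So for each $i$, the vector $(\bar\tau_i,\dots,\bar\tau_{J-1})$ is independent of $(\bar\rho_0,\bar\tau_0,\dots,\bar\tau_{i-1},\bar\rho_i)$.

For $x\in[0,1]$, define

$$U_0(x)=\inf_{I\ni x}\ \lim\,p\log\|g_0\|_I,\qquad U_j(x)=U_0(x)+\sum_{l<j}\bar\tau_l\log|1-x/\bar\rho_l|,$$

where $I$ ranges over the rational open intervals. These functions are upper semicontinuous, and $U_0$ is deterministic. Almost surely, for every nonempty closed $C\subset[0,1]$,

$$\limsup p\log\|g_{t_j}\|_C\le\max_CU_j,\qquad\liminf p\log\|g_{t_j}\|\ge\max_{[0,1]}U_j.\tag{14}$$

This is the usual Laplace argument [7]. For the first inequality, let $a>\max_CU_j$. The function $\tau\log|1-x/\rho|$ is jointly upper semicontinuous for $\tau,\rho>0$. So each point of $C$ lies in a rational interval $I$ with $\limsup p\log\|g_{t_j}\|_I\le a$, and finitely many such intervals cover $C$.

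For the second inequality, take $x$ with $U_j(x)>-\infty$. Then $x$ differs from every $\bar\rho_l$ with $l<j$, so $\sum_{l<j}\tau_l\log|1-\cdot/\rho_l|$ converges uniformly near $x$. Use $\lim p\log\|g_0\|_I\ge U_0(x)$, and shrink $I$ to $x$.

**Step 2: there are no ties.** Fix $1\le j\le J$. We show that almost surely $U_j$ has no tie. The events below are projections of Borel sets. They are thus measurable for the completed laws, and Fubini's theorem applies.

Condition on all variables up to $\bar\rho_{j-1}$. By Lemma 2(i), almost surely every tie of $U_j$ is symmetric about $\bar\rho_{j-1}$. There are two cases.

- Suppose $\bar\rho_0=\dots=\bar\rho_{j-1}$. Up to a constant, $U_j=U_0+s\ell_{\bar\rho_0}$ with $s=\bar\tau_0+\dots+\bar\tau_{j-1}$. By Lemma 2(ii), a symmetric tie requires $\bar\rho_0$ to take one value determined by $s$. This has probability zero, since $\bar\rho_0$ is atomless and independent of $s$.

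- Otherwise, let $i\le j-2$ be the largest index with $\bar\rho_i\ne\bar\rho_{j-1}$. A symmetric tie places the pair $(\bar\tau_i,\ \bar\tau_{i+1}+\dots+\bar\tau_{j-1})$ in the null set of Lemma 2(iii) for $V=U_i$ and $c=\bar\rho_i$. For each fixed $i$, this pair has a density and is independent of $(U_i,\bar\rho_i)$. A union bound over $i$ gives probability zero.

**Step 3: conclusion.** Almost surely, each $U_j$ is either identically $-\infty$ or has a unique maximizer $x_j$. In the first case, (14) shows that the first alternative in (4) eventually holds.

In the second case, (14) shows that the fraction of $\|g_{t_j}\|^2$ outside any neighborhood of $x_j$ tends to zero. Hence $R_j\to x_j$, and the second alternative eventually holds.

By dominated convergence, the failure probability tends to zero. This is a contradiction. ∎

## D Proof of Theorem 1

We first describe an event that is also used for Theorem 2. Given $N$, let $p=N/T$ and

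$$J=\lceil4N/\varepsilon\rceil,\qquad\bar m=\frac TN\Big(1+\log\frac{4(J+1)}\varepsilon\Big).$$

The ratio $\bar m/T$ does not depend on $T$, and it tends to zero as $N\to\infty$.

By Markov's inequality, the probability of more than $J$ searches at times $1,\dots,T$ is at most $\varepsilon/4$. Since $\mathbb P(m_j>\bar m)\le e^{1-p\bar m}$, the probability that one of $m_0,\dots,m_J$ exceeds $\bar m$ is also at most $\varepsilon/4$. Combine these bounds with Lemma 3. For fixed $\delta,w,D,N$ and all large $T$, uniformly over instances, the following event has probability at least $1-\varepsilon$:

$(\ast)$ Every epoch that starts by time $T$ has length at most $\bar m$, and (4) holds for every $j\ge1$ with $t_j\le T$.

Now take $w=(\varepsilon\delta/14)^2$ and $D=N\log(4/\delta^2)$. Choose $N_0$ such that $N\ge N_0$ implies

$$\frac{5\bar m}w\log\frac1w\le\frac{\varepsilon T}2.$$

A value $N_0=\tilde O(\varepsilon^{-3}\delta^{-2})$ suffices. Assume $(\ast)$, and fix $t\le T$.

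If the first alternative in (4) holds at some $t_j\le t$, then (6) gives

$$\|g_t\|\le(2/\delta)^T(\delta^2/4)^T\|g_0\|\le B_t(\delta).$$

Otherwise every epoch $j\ge1$ that starts before $t$ is aligned, because $\rho_j=R_j$. Cut the last epoch at $t$, and apply Lemma 1 with $b\le\bar m$. It gives $\|g_t\|\le e^\Delta B_t(\delta)$ with

$$\Delta\le\frac{\varepsilon T}2+\frac{5\bar m}w\log\frac1w\le\varepsilon T.\qquad∎$$

**Proof of Corollary 1.** Write $\gamma=\gamma(E)$. Choose $d$ and $Q\in\mathcal P_d$ with $\max_E|Q|<(\gamma+\varepsilon/3)^d$. For small $\delta\le\min E$, the same bound holds on the $\delta$-neighborhood of $E$. The polynomial $Q^{\lfloor T/d\rfloor}$ then shows that

$$B_T(\delta)\le(\gamma+\varepsilon/3)^{d\lfloor T/d\rfloor}\|g_0\|.$$

Apply Theorem 1 with a parameter $\varepsilon'\le\varepsilon$ such that $e^{\varepsilon'}(\gamma+\varepsilon/3)<\gamma+\varepsilon$, and take $T$ large. ∎

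**Proof of Corollary 2.** Since $\gamma=\gamma(E)<1$, we can choose $\varepsilon'>0$ such that $\gamma'=\gamma+2\varepsilon'$ satisfies $\gamma'<1$ and $(\gamma')^{1-2\varepsilon'}\le\gamma+\varepsilon$. Call a round *successful* if it multiplies $f-f^*$ by less than $(\gamma')^{2T}$.

On a quadratic with spectrum in $E$, a ratio of loss gaps is at most $1/\min E$ times the squared ratio of the gradient norms. By Corollary 1, we can therefore fix $p$ and $T$ such that a round on any such quadratic succeeds with probability at least $1-\varepsilon'$.

Now consider $f$. By convexity, the first step of a round achieves at least $2/3$ of the decrease of an exact line search. Hence the loss gaps decrease geometrically, and $\theta^{(k)}\to\theta^*$. We may assume that $\theta^*$ is never reached.

We claim that a round started close enough to $\theta^*$ succeeds with probability at least $1-2\varepsilon'$. Otherwise there are starting points $\theta^*+s_ky_k$ for which this fails, with $s_k\to0$, $\|y_k\|=1$ and $y_k\to y$. The rescaled losses $s_k^{-2}(f(\theta^*+s_k\,\cdot)-f^*)$ converge locally in $C^2$ to the quadratic with Hessian $\nabla^2f(\theta^*)$.

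The exact line-search step is the unique root of a strictly monotone equation, and it lies in a fixed compact interval. It therefore converges wherever the limiting gradient is nonzero. For fixed $\xi$ and fixed search times, the rescaled iterates thus converge to those for the quadratic started at $y$, up to the first time the latter reach zero. The smallest loss ratio in the round converges whether or not zero is reached. Fatou's lemma shows that the limit inferior of the success probabilities is at least $1-\varepsilon'$. This contradiction proves the claim.

By the strong law for bounded martingale differences, the successful rounds almost surely have lower density at least $1-2\varepsilon'$. The other rounds do not increase the loss. Strong convexity now gives the stated bound. ∎

## E Proof of Theorem 2

Take $\delta=1/K$, $w=K^{-3}/784$ and $D=N$. Then $7\sqrt w/\delta=1/(4\sqrt K)$ and $\log(1/w)\le13\log K$. Put $b_0=T/(104\sqrt K\log K)$. Choose $N$, and then $T_0$, so that $(\ast)$ has probability at least $1-\varepsilon$ and

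$$\frac{4\bar m}w\log\frac1w+\log2\le\frac T{4\sqrt K},\qquad\bar m\le\frac{b_0}4.$$

Assume $(\ast)$. If the first alternative in (4) occurs, some gradient has norm below $e^{-T}\|g_0\|$, and we are done. So assume that the second alternative always holds.

Call an epoch $j\ge1$ *capped* if $R_j<1/K$. Its learning rate is then $K$. Every other epoch $j\ge1$ is aligned. Let $b$ be as in Lemma 1 with $t=T$.

**Case $b\le b_0$.** Let $Q\in\mathcal P_T$ be the normalized Chebyshev polynomial of $[1/(2K),2]$. On that interval,

$$|Q|\le2\Big(\frac{2\sqrt K-1}{2\sqrt K+1}\Big)^T\le2e^{-T/\sqrt K}.$$

The interval contains every $[\rho_k-\delta/2,\rho_k+\delta/2]$. Since $\Delta+\log2\le3T/(4\sqrt K)$, (3) gives $\|g_T\|\le e^{-T/(4\sqrt K)}\|g_0\|$.

**Case $b>b_0$.** Let $j$ be the last capped epoch that starts before $T$. The earlier capped epochs contain at least $b-2\bar m\ge b_0/2$ steps. Hence

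$$\sum_{t<t_j}\alpha_t\ge Kb_0/2=S.$$

By (4), $\|g_{t_j}\|\le2\|g_{t_j}\|_{[0,1/K+w]}$. For $\lambda$ in this interval, every step has $0\le\alpha_t\lambda\le5/4$, and so $|1-\alpha_t\lambda|\le e^{-\alpha_t\lambda}$. It follows that $\|g_{t_j}\|\le2\|e^{-SA}g_0\|$. ∎

## F Proof of Theorem 3

The *spectral law* of a vector $g\ne0$ gives mass $g_i^2/\|g\|^2$ to $\lambda_i$. Its mean is $R(g)$. Call epoch $j$ *diffuse* if $g_{t_j}\neq0$ and its spectral law has variance greater than $\eta^2$.

Take $w=3\eta$. If an epoch is not diffuse, Chebyshev's inequality puts mass at least $5/9$ within $3\eta/2$ of $R(g_{t_j})$. Also $|\rho_j-R(g_{t_j})|\le3\eta/2$. Such an epoch is therefore aligned.

**Step 1: diffuse epochs are rare.** Condition on the history up to the start of an epoch, before its $\xi_j$ and $m_j$ are drawn. Let $g$ be the gradient. We bound the expected variance at the next search. It is zero if $g$ is an eigenvector, so assume that $g$ is not.

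The inverse learning rate $\rho$ has density at most $\kappa/\eta$, and it is independent of the length $m$. The next spectral law $\pi_m$ has weights proportional to $g_i^2(\lambda_i-\rho)^{2m}$. Write

$$d=|\lambda-\rho|\le\tfrac32,\qquad c_m=(\mathbb E_{\pi_m}d^2)^{1/2},\qquad q=\pi_m(\lambda>\rho).$$

Decompose $\lambda-\rho$ as $\pm c_m\pm(d-c_m)$, where both signs are that of $\lambda-\rho$. This gives

$$\operatorname{Var}_{\pi_m}\lambda\le18\,q(1-q)+2\,\mathbb E_{\pi_m}(d-c_m)^2.\tag{15}$$

For the second term, observe that

$$c_{m+1}^2-c_m^2=\frac{\mathbb E_{\pi_m}(d^2-c_m^2)^2}{c_m^2}\ge\mathbb E_{\pi_m}(d-c_m)^2.$$

The left side sums over $m$ to at most $9/4$, and each value of $m$ has probability at most $p$. So the second term in (15) has expectation at most $9p/2$.

For the first term, fix $m$ and write $q=X/(X+Y)$. Here $X$ and $Y$ are the sums of $g_i^2(\lambda_i-\rho)^{2m}$ over $\lambda_i>\rho$ and over $\lambda_i<\rho$. They are $C^1$ functions of $\rho$, with $X'\le-\frac{4m}3X$ and $Y'\ge\frac{4m}3Y$. Hence

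$$q'\le-\frac{8m}3\,q(1-q),\qquad\text{and so}\qquad\int_0^{3/2}q(1-q)\,d\rho\le\frac3{8m}.$$

Moreover, $\mathbb E[1/m]=p\log(1/p)/(1-p)\le2p\log(1/p)$. The expectation of (15) is therefore at most $16\kappa p\log(1/p)/\eta$. By Markov's inequality, the next epoch is diffuse with conditional probability at most

$$\beta=\min\{1,\ 16\kappa p\log(1/p)/\eta^3\}.$$

**Step 2: summing over epochs.** Let $b$ be the total length of epoch $0$ and of the diffuse epochs that start before $T$. The length $m_j$ is independent of the history up to $t_j$. In expectation, at most $1+pT$ epochs start before $T$. Thus

$$\mathbb Eb\le\frac1p+\frac\beta p\sum_{j\ge1}\mathbb P(t_{j-1}<T)\le\frac2p+\beta T.$$

Let $\bar m$ be the greatest length of an epoch that starts before $T$. For integers $x\ge0$, we have $\mathbb P(\bar m>x)\le T(1-p)^x$. Hence $\mathbb E\bar m\le(2+\log T)/p$.

Lemma 1 and $w\ge p$ give, simultaneously for all $t\le T$,

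$$\log^+\frac{\|g_t\|}{B_t(\delta)}\le\frac{7T\sqrt{3\eta}}\delta+\Big(2b+\frac{4\bar m}{3\eta}\Big)\log\frac1p.$$

Taking expectations proves the first assertion. The second follows by substitution, using $\kappa\le1/\delta$. ∎
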